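# Computation of nearly global minimizers for group sparse least squares with Gaussian designs and large groups

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least squares with a concave penalty on the norms of $K$ groups of $d$ variables each. The design has independent Gaussian entries and a fixed aspect ratio different from one, and $K$ and $d$ are sufficiently large. We show that, with high probability over the design, one deterministic algorithm approximates the global minimum within a factor $1+\epsilon$ for every response and every such penalty. The response may depend on the design, and no sparsity, signal strength or weak concavity is assumed. Apart from a polylogarithmic factor in the data, the algorithm uses $(Kd)^C\exp(CK/d^c)$ real arithmetic operations, where $C,c>0$ depend on $\epsilon$ and the aspect ratio. This is polynomial when $K\le d^c$. We obtain a similar result for best group subset selection, up to an arbitrarily small additive error, when the selected groups contain at most $1-\epsilon$ times as many variables as there are observations.

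**Keywords** Group sparse optimization; folded concave penalty; global optimization; approximation scheme; random matrix

**MSC(2010)** 90C26 · 68W25 · 60B20

## 1 Introduction

Split $x\in\mathbb R^n$ into groups $x_1,\dots,x_K\in\mathbb R^d$, so that $n=Kd$. This paper concerns the global solution of

$$f^*:=\inf_{x\in\mathbb R^n} f(x),\qquad f(x):=\tfrac12\|Ax-b\|^2+\sum_{i=1}^K\varphi(\|x_i\|),\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $0\ne b\in\mathbb R^m$. The penalty $\varphi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and vanishes exactly at $0$, where it may jump. Examples are SCAD [7], MCP [20], and the capped $\ell_1$, logarithmic, $\ell_q$ and $\ell_0$ penalties. We also treat best group subset selection,

$$\min\{\|Ax-b\|^2:\ x\text{ has at most }k_0\text{ nonzero groups}\}.\tag{1.2}$$

Much of the statistical theory of concave penalties concerns global or nearly global minimizers [21], whereas efficient algorithms find stationary points. Peng and Chen [17] raise the question of how to find the good local minimizers of group sparse problems. They characterize second-order d(irectional)-stationary points and give conditions under which smoothing computes them. Second-order stationarity does not, however, control the objective value (see Example 4.1). Error bounds for stationary points require further hypotheses, such as a bound on the optimality gap [15], or a sparse model whose restricted curvature dominates the concavity of the penalty [16].

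For arbitrary designs, problem (1.1) is strongly NP-hard for standard folded concave penalties [3]. Large groups alone do not help, because replacing scalar data $(A,b)$ by $(A\otimes I_d,b\otimes e_1)$ preserves $f^*$. Global methods based on integer programming [13,14] have no polynomial time bound. The approximation ratios known for greedy selection [4] do not tend to one at a fixed aspect ratio. For Gaussian designs with large groups, convex relaxation [19] and message passing [6] recover sufficiently sparse signals, but these results do not solve (1.1) or (1.2) for a general response.

We prove that, for most Gaussian designs with fixed $m/n\ne1$ and large $K,d$, a point satisfying

$$f(\hat x)\le(1+\epsilon)f^*$$

can be computed for all $b$ and $\varphi$ in $n^C\exp(CK/d^c)\log^3(2f(0)/f^*)$ operations. The exponential factor is $e^{o(K)}$ as $d\to\infty$ and is bounded when $K\le d^c$. To our knowledge, no approximation scheme of this kind was known. The constants depend on $\epsilon$ and $m/n$, and they are too large for practical use. The argument is organized as follows.

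In Section 2, we reduce (1.1) to the choice of one weight per group, using the half-quadratic representation of [9]. We also show that a response has only boundedly many well separated sparse fits. The dimension count behind this resembles those used for subspace designs in coding theory [10].

In Section 3, we analyze the multilinear forms that describe the dependence on the weights. For every response they behave like tensors of bounded Hilbert–Schmidt norm. We use an inequality of the type proved by Haagerup [11] and Ricard and Xu [18]. It is transferred to Gaussian matrices by linearization [12] and a theorem of Bandeira, Boedihardjo and van Handel [2].

In Section 4, we combine this structure with exhaustive sampling, a method developed for dense constraint satisfaction problems [1,8]. This gives an additive approximation. Repeating it at decreasing scales, while keeping a bounded list of sparse fits, gives the relative approximation.

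**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The support of a vector is its set of nonzero groups, and $A_T$ consists of the groups of columns indexed by $T$. Constants $C,c>0$ may change between lines. They depend only on $\delta$ and $\epsilon$ below, and on auxiliary parameters that are eventually fixed in terms of these two. "With high probability" means with probability at least $1-e^{-cK\sqrt d}$. We count real arithmetic operations, including comparisons and square roots.

## 2 Reduction to a choice of weights

**Assumption (A1)** The number $\delta>0$, $\delta\neq1$, is fixed, $m=\lceil\delta n\rceil$, and $A$ has independent $N(0,1/m)$ entries. Both $K$ and $d$ exceed a sufficiently large constant depending on $\delta$ and $\epsilon$.

**Assumption (A2)** The penalty is as in Section 1. Each value of $\varphi$, and of the function

$$\psi(0):=0,\qquad \psi(v):=\sup_{t\ge0}\Big\{\varphi(t)-\frac{t^2}{2v}\Big\}\quad(v>0),$$

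can be computed in one operation.

The function $\psi$ is finite, nonnegative and nondecreasing. For MCP with parameters $\alpha,\lambda$, it equals $\alpha\lambda^2v/(2(\alpha+v))$.

Assumption (A1) is in force throughout. Decreasing $\epsilon$ only strengthens our main theorem. We may therefore assume that $\epsilon\le1/10$, and that either $(1-\epsilon)\delta\ge1$ or $(1+2\epsilon)\delta\le1$. Put

$$k:=\min\{K,\lfloor(1-\epsilon)m/d\rfloor\},\qquad k':=\lceil(1+\epsilon)m/d\rceil .$$

If $\delta>1$, then $k=K$. If $\delta<1$, then $k'\le K$ and $k'-k\le3\epsilon k$.

For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [5]. A union bound over the $2^K$ sets of groups gives a constant $C_0\ge1$ such that, with high probability,

$$\begin{gathered}\|A\|\le C_0,\qquad \|Ax\|\ge\|x\|/C_0\ \text{ if }|\operatorname{supp}x|\le(1-\epsilon/2)m/d,\\ \|A_T^\top y\|\ge\|y\|/C_0\ \text{ if }|T|\ge k'.\end{gathered}\tag{2.1}$$

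We work on this event from now on.

### 2.1 Admissible weights

For $v\in[0,\infty)^K$ let $V=\operatorname{diag}(v_iI_d)$, and define

$$G(v):=\min_x\Big\{\|Ax-b\|^2+\sum_i\frac{\|x_i\|^2}{v_i}\Big\}=b^\top(I+AVA^\top)^{-1}b.\tag{2.2}$$

Here $v_i=0$ forces $x_i=0$. The minimizer is $x(v)=VA^\top(I+AVA^\top)^{-1}b$.

**Lemma 2.1** *We have $f(x(v))\le\frac12G(v)+\sum_i\psi(v_i)$, and the infimum of the right side over $v$ is $f^*$.*

*Proof* It suffices to show that $\varphi(t)=\inf_{v\ge0}\{t^2/(2v)+\psi(v)\}$. The inequality "$\le$" follows from the definition of $\psi$. For the converse, take $v=0$ if $t=0$. If $t>0$, let $\sigma\ge0$ be a supergradient of $\varphi$ at $t$. When $\sigma>0$, equality holds at $v=t/\sigma$. When $\sigma=0$, we have $\psi\le\sup\varphi=\varphi(t)$, and we let $v\to\infty$. □

**Definition 2.2** *Let $\theta\ge1$. A vector $v$ is $\theta$-admissible if at most $k$ of its entries exceed $\theta$, and either $\theta=1$ or at least $k'$ of its entries are greater than or equal to $\theta$.*

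Given $\theta$ and $v$, set $s_i=v_i/(v_i+\theta)$, $S=\operatorname{diag}(s_iI_d)$, and

$$\|x\|_v^2:=\sum_i(1-s_i)\|x_i\|^2,\qquad \mathcal M:=\begin{pmatrix}\theta^{-1}I&AS\\A^\top&S-I\end{pmatrix}.$$

**Lemma 2.3** *If $v$ is $\theta$-admissible, then $\|\mathcal M\|+\|\mathcal M^{-1}\|\le C$ and $\|x(v)\|\le C\|b\|$. Moreover, for every $\hat x\in\mathbb R^n$,*

$$\theta G(v)=\|\hat x\|_v^2+\Big\langle\xi,\ \mathcal M^{-1}\begin{pmatrix}I&A\\0&I\end{pmatrix}\xi\Big\rangle,\qquad \xi:=\begin{pmatrix}b-A\hat x\\(I-S)\hat x\end{pmatrix}.\tag{2.3}$$

*Proof* The bound on $\|\mathcal M\|$ follows from (2.1). Suppose that $\mathcal M(y,w)=(p,q)$. Write $x=Sw$, $N=\|(y,w)\|$ and $\rho=\|(p,q)\|$. Then

$$E:=\frac{\|y\|^2}{\theta}+\sum_is_i(1-s_i)\|w_i\|^2=\langle y,p\rangle-\langle x,q\rangle\le N\rho .$$

The part of $x$ on the groups with $s_i\le1/2$ has norm at most $\sqrt E$, and there are at most $k$ other groups. Since $\|Ax\|\le\rho+\sqrt E$, (2.1) gives $\|x\|\le C(\rho+\sqrt E)$.

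If $\theta=1$, then $\|y\|\le\sqrt E$. Otherwise $T=\{i:s_i\ge1/2\}$ has at least $k'$ elements, and $\|A_T^\top y\|\le\rho+\sqrt E$. In both cases $\|y\|\le C(\rho+\sqrt E)$. From $w=x+A^\top y-q$ we obtain $N\le C(\rho+\sqrt{N\rho})$, and hence $N\le C\rho$.

Now take $y=\theta(b-Ax(v))$ and $w=x(v)+A^\top y$. Then $Sw=x(v)$ and $\mathcal M(y,w)=(b,0)$, so $\|x(v)\|\le C\|b\|$. Also

$$\mathcal M\begin{pmatrix}y\\w-\hat x\end{pmatrix}=\begin{pmatrix}I&A\\0&I\end{pmatrix}\xi,\qquad \theta G(v)=\langle y,b\rangle=\langle y,b-A\hat x\rangle+\langle(I-S)w,\hat x\rangle .$$

These two identities give (2.3). □

For $\tau\in(0,1)$, let $J$ be the least integer with $(1+\epsilon)^J\ge1/\tau$, and let $\Lambda_\tau=\{0\}\cup\{(1+\epsilon)^j:|j|\le J\}$.

**Lemma 2.4** *There are $\theta\in\Lambda_\tau\cap[1,\infty)$ and a $\theta$-admissible $v\in\Lambda_\tau^K$ such that*

$$\tfrac12G(v)+\sum_i\psi(v_i)\le(1+3\epsilon)f^*+C\tau\|b\|^2 .$$

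*Proof* By Lemma 2.1, we can choose $v$ for which the left side is at most $f^*+\tau\|b\|^2$. If at most $k$ entries exceed $1$, put $\theta=1$. Otherwise $\delta<1$. In that case let $\theta$ be the $(k+1)$st largest entry, and raise the entries of ranks $k+2,\dots,k'$ to $\theta$. This does not increase $G$. It increases $\sum_i\psi(v_i)$ by at most $(k'-k)\psi(\theta)\le3\epsilon\sum_i\psi(v_i)$. Now $v$ is $\theta$-admissible.

Let $v^\circ_i=\min\{v_i,(1+\epsilon)^J\}$. Inserting $x(v)$ into (2.2) and using Lemma 2.3, we get $G(v^\circ)\le G(v)+C\tau\|b\|^2$. Round the entries of $v$ down to $\Lambda_\tau$, obtaining $v'$. Since $v^\circ_i\le(1+\epsilon)v'_i+\tau$,

$$G(v')\le(1+\epsilon+C_0^2\tau)G(v^\circ)\le(1+\epsilon)G(v)+C\tau\|b\|^2 .$$

Rounding down does not increase $\psi$. It is monotone and fixes $1$, so $v'$ is admissible for the rounded value of $\theta$. □

### 2.2 The number of separated sparse fits

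When $2kd>m$, one response can have several distant sparse fits. The next lemma bounds their number, however large the response is.

**Lemma 2.5** *There are constants $R_0,L_0$ such that, with high probability, the following holds for every $b$. Any subset of*

$$\mathcal S:=\{x:\ |\operatorname{supp}x|\le k,\ \|Ax-b\|\le1\}$$

*whose points are at pairwise distance at least $R_0$ has at most $L_0$ elements.*

*Proof* Put $N=\lceil2/(\epsilon\delta)\rceil$, $\beta=1/(16C_0^2\sqrt N)$ and $D=\lceil(5/\beta)^N\rceil$.

*Step 1.* We show that, for large $R_0$, every finite $\mathcal C\subset\mathcal S$ of diameter $R\ge R_0$ is covered by $D$ balls of radius $\beta R$.

Fix $x^0\in\mathcal C$. From $(\mathcal C-x^0)/R$, successively select vectors $h^j=(x^j-x^0)/R$, each at distance at least $\beta/2$ from the span of its predecessors. If fewer than $N$ can be selected, a $\beta/2$-net of the unit ball of their span gives the cover.

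Otherwise $H=(h^1,\dots,h^N)$ satisfies

$$\|h^j\|\le1,\qquad\det H^\top H\ge(\beta/2)^{2N},\tag{2.4}$$

and $\|AH\|_F\le2\sqrt N/R_0$. If $i$ is outside the supports of both $x^j$ and $x^l$, then $h^j_i=h^l_i$. Thus $H$ lies in one of at most $2^{KN}$ fixed linear spaces, each of dimension at most

$$Nkd+n\le(1-\epsilon/2)Nm.$$

In each space take a $1/R_0$-net, in the Frobenius norm, inside the set of matrices satisfying (2.4). It has at most $(CR_0)^{(1-\epsilon/2)Nm}$ points. Some net point $H'$ must satisfy $\|AH'\|_F\le C/R_0$.

For fixed $H'$, the density of $AH'$ is at most $(m/2\pi)^{Nm/2}(2/\beta)^{Nm}$. Multiplying by the volume of the ball bounds the probability of the last inequality by $(C/R_0)^{Nm}$. The union bound is therefore $(CR_0^{-\epsilon/2})^{Nm}\le e^{-n}$ for large $R_0$. The excluded event does not depend on $b$. We also require $R_0>8C_0$.

*Step 2.* Suppose that $\mathcal C_1\subset\mathcal S$ is finite, is $R_0$-separated and has more than $D^N$ points. For $j=1,\dots,N$, let $R_j\ge R_0$ be the diameter of $\mathcal C_j$, and let $\mathcal C_{j+1}$ consist of its points in the most populated ball of the cover from Step 1. Choose $x^{N+1}\in\mathcal C_{N+1}$, and then $x^j\in\mathcal C_j$ with $\|x^j-x^{N+1}\|\ge R_j/2$. For $l>j$ we have $\|x^l-x^{N+1}\|\le2\beta R_j$.

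The sets $T_j=\bigcap_{l\ge j}\operatorname{supp}x^l$ increase with $j$, so some $j\le N$ has $|T_{j+1}\setminus T_j|\le K/N$. Then $T=T_{j+1}\cup\operatorname{supp}x^j$ has at most $k+K/N\le(1-\epsilon/2)m/d$ elements.

Let $h=x^j-x^{N+1}$. For each $i\notin T$ there is $l>j$ with $x^l_i=0$, and then $h_i=x^l_i-x^{N+1}_i$. Hence $\|h_{T^c}\|\le2\beta\sqrt NR_j$. By (2.1),

$$2\ge\|Ah\|\ge\frac{R_j}{2C_0}-4C_0\beta\sqrt NR_j=\frac{R_j}{4C_0}>2 .$$

This contradiction proves the lemma with $L_0=D^N$. □

## 3 Multilinear forms associated with the design

Let $\Omega=\{0,1,\dots,K\}$. Block $0$ of $\mathbb R^m\oplus\mathbb R^n$ is $\mathbb R^m$, and the other blocks are the groups. Let $\Pi_i$ be the projection onto block $i$. We identify a function $u$ on $\Omega$ with the matrix $\sum_iu(i)\Pi_i$. Put

$$X=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad \bar u=\frac dm\sum_{i=1}^Ku(i),\qquad \mathcal E(u)=\bar u\,\Pi_0+u(0)(I-\Pi_0).$$

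Then $\mathcal E(u)=\mathbb E[XuX]$ for deterministic $u$. Define a measure $\pi$ on $\Omega$ by $\pi(0)=1$ and $\pi(i)=d/m$ for $i\ge1$. Its mass is at most $1+1/\delta$, and $\|\mathcal E(\Pi_i)\|=\pi(i)$.

### 3.1 A norm inequality for Wick products

Define $W_0(u_0)=u_0$, $W_1(u_0,u_1)=u_0Xu_1$, and for $r\ge2$,

$$W_r(u_0,\dots,u_r)=u_0XW_{r-1}(u_1,\dots,u_r)-W_{r-2}(u_0\mathcal E(u_1)u_2,u_3,\dots,u_r).\tag{3.1}$$

These products are multilinear, and $W_r(u_0,\dots,u_r)=u_0W_r(1,u_1,\dots,u_{r-1},1)u_r$ for $r\ge1$.

Fix $r\ge1$, and extend $W_r$ linearly to arrays $a$ on $\Omega^{r+1}$. Let $a^{l,i}$ be the slice of $a$ in which the index in position $l$ equals $i$, and set

$$\|a\|_*=\max_{0\le l\le r}\ \max_{i\in\Omega}\ \|a^{l,i}\|_{L^2(\pi^{\otimes r})}.$$

Call $a$ *$B$-simple* if it is a sum of at most $B$ arrays $u_0\otimes\dots\otimes u_r$ with all $\|u_l\|_\infty\le1$.

We need the following result. In it, $\ell_\alpha$ are the creation operators on the full Fock space. They satisfy $\ell_\alpha^*\ell_\alpha=1$ and $\ell_\alpha^*\ell_\beta=0$ for $\alpha\ne\beta$.

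**Proposition 3.1** [2, Theorem 2.1] *Let $Y=Y_0+\sum_\alpha g_\alpha Y_\alpha$, with fixed symmetric $q\times q$ coefficients and independent standard Gaussian $g_\alpha$. Let*

$$Y^{\rm free}=Y_0\otimes1+\sum_\alpha Y_\alpha\otimes(\ell_\alpha+\ell_\alpha^*).$$

*Put $\sigma^2=\|\sum_\alpha Y_\alpha^2\|$ and $\nu=\sup_{\|z\|=1}\|\sum_\alpha z_\alpha Y_\alpha\|_F$. With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ is within $C(\sqrt{\sigma\nu}\,(\log q)^{3/4}+\nu t)$ of the spectrum of $Y^{\rm free}$, where $C$ is universal.*

**Theorem 3.2** *Let $B=\lfloor d^{1/6}\rfloor$. With high probability, every $B$-simple array satisfies*

$$\|W_r(a)\|\le(r+1)\|a\|_*+1 .$$

*Proof* *Step 1: the free model.* Write $X=\sum g_\alpha X_\alpha$ and $\mathsf L=\sum X_\alpha\otimes\ell_\alpha$. Then $X^{\rm free}=\mathsf L+\mathsf L^*$ and $\mathsf L^*u\mathsf L=\mathcal E(u)$. Replace $X$ by $X^{\rm free}$ in (3.1). By induction,

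$$W_r^{\rm free}(u_0,\dots,u_r)=\sum_{l=0}^ru_0\mathsf L\cdots u_{l-1}\mathsf L\,u_l\,\mathsf L^*u_{l+1}\cdots\mathsf L^*u_r .$$

Indeed, the subtracted term in (3.1) cancels exactly the terms containing $\mathsf L^*u_1\mathsf L$.

For $\mathbf j=(j_1,\dots,j_p)$, put $U_{\mathbf j}=\Pi_{j_1}\mathsf L\cdots\Pi_{j_p}\mathsf L$ and $\pi(\mathbf j)=\pi(j_1)\cdots\pi(j_p)$. Repeated use of $\mathsf L^*u\mathsf L=\mathcal E(u)$ shows that, for fixed $p$, the operators $U_{\mathbf j}\Pi_i$ have mutually orthogonal ranges and norms at most $\sqrt{\pi(\mathbf j)}$.

The $l$th term of $W_r^{\rm free}(a)$ is $\sum a(\mathbf j,i,\mathbf j')(U_{\mathbf j}\Pi_i)(U_{\mathbf j'}\Pi_i)^*$, where $\mathbf j'$ lists the indices after position $l$ in reverse order. Let $z,z'$ be unit vectors, and let $z_{\mathbf ji}$ and $z'_{\mathbf j'i}$ be their projections onto the corresponding ranges. The bilinear form of the $l$th term at $(z,z')$ has modulus at most

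$$\sum_{\mathbf j,i,\mathbf j'}|a(\mathbf j,i,\mathbf j')|\sqrt{\pi(\mathbf j)\pi(\mathbf j')}\,\|z_{\mathbf ji}\|\,\|z'_{\mathbf j'i}\|\le\|a\|_* .$$

Here we applied the Cauchy–Schwarz inequality first in $(\mathbf j,\mathbf j')$ and then in $i$. Thus $\|W_r^{\rm free}(a)\|\le(r+1)\|a\|_*$.

*Step 2: a fixed array.* The matrix $P=W_r(a)$ is a sum of at most $CB$ monomials $D_0XD_1\cdots XD_p$, with $p\le r$ and deterministic $D_j$ of norm at most $C$. Give each monomial its own path with nodes $0,\dots,p$. Let $Z$ be the block matrix with entry $D_{j-1}X$ on each edge $(j-1,j)$. Let the block column $E$ have entry $I$ at each initial node, and let $E'$ have entry $D_p$ at each final node. All other entries are zero. Then

$$P=E^*(I-Z)^{-1}E',\qquad Z^{r+1}=0,\qquad\|E\|+\|E'\|\le C\sqrt B.$$

For real $z$ consider the symmetric matrix

$$Y_z=\begin{pmatrix}zI&0&E^*&0\\0&zI&0&E'^*\\E&0&0&(I-Z)^*\\0&E'&I-Z&0\end{pmatrix}.$$

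It is affine in $A$. The Schur complement of its lower right $2\times2$ block is $z-\left(\begin{smallmatrix}0&P\\P^*&0\end{smallmatrix}\right)$, so $Y_z$ is singular at $z=\|P\|$.

The same formulas hold in the free model, where $\|(I-Z^{\rm free})^{-1}\|\le C$. Block inversion therefore gives

$$\|(Y_z^{\rm free})^{-1}\|\le C_1B\qquad\text{for }z\ge\|P^{\rm free}\|+\tfrac12 .$$

The parameters of $Y_z$ in Proposition 3.1 satisfy $\sigma\le C$, $\nu\le C\sqrt{B/m}$ and $q\le CBn$. Take $t^2=cm/B^3$ with $c$ small. Since $B^5(\log n)^3/m$ is small under (A1), the proposition gives $\|Y_z^{-1}\|\le2C_1B$ with probability at least $1-e^{-cm/B^3}$.

Apply this on a grid of spacing $1/(4C_1B)$ in the interval $[\|P^{\rm free}\|+\frac12,CB]$. Since $Y_z$ is $1$-Lipschitz in $z$, it is then invertible on the whole interval. On the event (2.1) we have $\|P\|\le CB$. Hence $\|P\|\le\|P^{\rm free}\|+\frac12$ outside a further event of probability at most $CB^2e^{-cm/B^3}$.

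*Step 3: all arrays.* Approximate each factor $u_l$ within $c/B$ in the supremum norm. For small $c$, this changes each of $\|W_r(a)\|$ and $(r+1)\|a\|_*$ by at most $1/4$. The resulting net has at most $\exp(CKB\log B)$ elements. Since $m/B^3\ge\delta K\sqrt d$, a union bound completes the proof. □

### 3.2 Approximation of the forms by sampling

We now work on the event of Theorem 3.2. Let $e\in\mathbb R^m\oplus\mathbb R^n$ be any vector whose $K+1$ blocks have norm one. It may depend on $A$. Define

$$\mathcal T_r(u_0,\dots,u_r)=\langle e,W_r(u_0,\dots,u_r)e\rangle .$$

Let $\mathbb B_l$ be the unit ball of $\ell_2(\Omega)$ for $l\in\{0,r\}$, and the unit ball of $\ell_\infty(\Omega)$ for $0<l<r$. By (2.1), $|\mathcal T_r|\le C$ on $\prod_l\mathbb B_l$.

**Lemma 3.3** *Let each $\mathcal C_l\subset\mathbb B_l$ have at most $N$ elements, where $N^{r+3}\le d^{1/7}$. There are measures $\mu_l$ on $\Omega$ and a multilinear form $\mathcal T'$ such that:*

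*(i) $\|u\|_{L^2(\mu_l)}\le C$ for all $u\in\mathbb B_l$;*

*(ii) $\mathcal T'$ has Hilbert–Schmidt norm at most $C$ on $L^2(\mu_0)\times\dots\times L^2(\mu_r)$;*

*(iii) $|\mathcal T_r-\mathcal T'|\le1/N$ on $\prod_l\mathcal C_l$.*

*The constant $C$ does not depend on $N$.*

*Proof* For an array or a slice, let $|\cdot|$ be the $L^2$ norm with counting measure in positions $0$ and $r$, and with $\pi$ in the other positions. Put

$$\|a\|_\circ=\max\Big\{|a|,\ \max_{0<l<r,\ i\in\Omega}|a^{l,i}|\Big\}.$$

For coefficients $z$ indexed by $\prod_l\mathcal C_l$, let $a_z=\sum_uz_u\,u_0\otimes\dots\otimes u_r$. We claim that

$$|\mathcal T_r(a_z)|\le C\|a_z\|_\circ+\|z\|_1/N.\tag{3.2}$$

Assume that $\|z\|_1=1$ and $a=a_z\ne0$. Define $\chi>0$ by

$$\chi(i)^2=\pi(i)+\frac1N\sum_{u\in\mathcal C_0}u(i)^2+\frac{|a^{0,i}|^2}{|a|^2},$$

and define $\chi'$ in the same way for position $r$. Both have squared $\ell_2$ norm at most $C_2=3+1/\delta$. Let $\tilde a(i_0,\dots,i_r)=a(i_0,\dots,i_r)/(\chi(i_0)\chi'(i_r))$.

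The first and third terms in $\chi^2$ and $\chi'^2$ give $\|\tilde a\|_*\le\|a\|_\circ$. The second term gives $\|u/\chi\|_\infty\le\sqrt N$ for $u\in\mathcal C_0$, and likewise in position $r$. Thus $C_2N\tilde a$ is $CN^{r+3}$-simple, and Theorem 3.2 applies to it. Since $\mathcal T_r(a)=\langle\chi e,W_r(\tilde a)\chi'e\rangle$, we obtain (3.2).

Regard $\mathcal T_r(a_z)$ as a functional on the subspace of pairs $(a_z,z)$, and extend it by the Hahn–Banach theorem using (3.2). This gives

$$\mathcal T_r(a_z)=\mathcal T'(a_z)+\langle\zeta,z\rangle,\qquad|\mathcal T'(a)|\le C\|a\|_\circ\ \text{ for all }a,\qquad\|\zeta\|_\infty\le1/N,$$

which proves (iii).

The dual ball of a maximum of finitely many seminorms is the convex hull of their dual balls. Hence there are nonnegative numbers $p_0,p_{l,i}$ with sum one such that, for all $a$,

$$|\mathcal T'(a)|^2\le C\Big(p_0|a|^2+\sum_{l,i}p_{l,i}|a^{l,i}|^2\Big).$$

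Let $\mu_0$ and $\mu_r$ be counting measure, and let $\mu_l(i)=\pi(i)+p_{l,i}$ for $0<l<r$. The bracket is at most $\|a\|^2_{L^2(\mu_0\otimes\dots\otimes\mu_r)}$, which proves (ii). The inner measures have bounded mass, which proves (i). □

For a position $l$ and a tuple $u=(u_j)_{j\ne l}$, let $\Psi_u$ be the linear functional obtained from $\mathcal T_r$ by fixing all arguments except the $l$th. Give it the norm $\|\Psi_u\|_l=\sup_{w\in\mathbb B_l}|\Psi_u(w)|$. We call $\Psi_u$ a *field* if $u_j\in\mathbb B_j$ for all $j\ne l$.

**Lemma 3.4** *Fix $\eta\in(0,1)$. There are sets $\mathcal H_0,\dots,\mathcal H_r\subset\mathbb R^\Omega$, which can be enumerated in $n^C\exp(CK/d^c)$ operations, with the following property. For every $e$ and $l$, there are at most $C$ tuples $\hat u\in\prod_{j\ne l}\mathcal H_j$ such that every field in position $l$ is within $\eta$ of one of the functionals $\Psi_{\hat u}$. These functionals have norm at most $C$.*

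*Proof* *Step 1: the fields have an $\eta/2$-net of bounded size.* Take $N_0$ fields at pairwise distance greater than $\eta/2$. For each pair choose a vector of $\mathbb B_l$ attaining their distance. Apply Lemma 3.3 to these vectors and the arguments of the fields, with $N=\max\{N_0^2,\lceil8/\eta\rceil\}$.

The corresponding fields of $\mathcal T'$ are at pairwise Hilbert distance at least $\eta/C$. They lie in the image of a ball of radius $C$ under an operator of Hilbert–Schmidt norm at most $C$. The $j$th singular value of this operator is at most $C/\sqrt j$. A volume bound in its leading singular subspace gives $N_0\le N_1:=(C/\eta)^{C/\eta^2}$, with $C$ independent of $N_0$. For large $d$ the argument applies to $N_0=\lfloor N_1\rfloor+1$, so no such family has more than $N_1$ members.

*Step 2: each field is close to a sampled functional.* Let $M=\lfloor d^{c_1}\rfloor$, with $c_1>0$ small. Partition $\Omega$ into $M$ possibly empty parts of size at most $\lceil(K+1)/M\rceil$. For a constant $t_0$ chosen below, let $\mathcal G$ consist of the functions $\Omega\to\{0,\dots,M\}$ that are constant on each part and nonzero on at most $t_0$ parts. Then $|\mathcal G|\le(M+1)^{2t_0}$.

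Fix a field $\Psi_u$. For $j\ne l$, let $\mathcal C_j$ contain $u_j$ and all $gu_j/M$ with $g\in\mathcal G$. For every tuple $g=(g_j)\in\mathcal G^r$, put into $\mathcal C_l$ a vector attaining $\|\Psi_{gu}-\Psi_u\|_l$, where $gu=(g_ju_j)_{j\ne l}$. Apply Lemma 3.3 with $N=M^C$ large enough to bound these cardinalities and to ensure $(M^r+1)/N\le\eta/8$. This is permitted when $c_1$ is small. Writing $\Psi'$ for the functionals of $\mathcal T'$, we obtain

$$\|\Psi_{gu}-\Psi_u\|_l\le C\|\Psi'_{gu}-\Psi'_u\|_{L^2(\mu_l)^*}+\eta/8\qquad(g\in\mathcal G^r).\tag{3.3}$$

We choose $g$ at random. Let $t\ge1$. For each $j\ne l$ and each part $Q$, put

$$q_Q=\|u_j1_Q\|^2_{L^2(\mu_j)},\qquad N_Q=\max\{1,\min\{M,\lfloor1/(tq_Q)\rfloor\}\},$$

with $N_Q=M$ if $q_Q=0$. Independently for all $j$ and $Q$, let $g_j$ equal $N_Q$ on $Q$ with probability $1/N_Q$, and $0$ otherwise.

Then $g_ju_j$ has mean $u_j$. Its covariance operator on $L^2(\mu_j)$ has norm at most $1/t$, because the pieces $u_j1_Q$ are orthogonal and $(N_Q-1)q_Q\le1/t$. By independence, the covariance of $\bigotimes_jg_ju_j$ has norm at most $C/t$. Lemma 3.3(ii) now gives

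$$\mathbb E\,\|\Psi'_{gu}-\Psi'_u\|^2_{L^2(\mu_l)^*}\le C/t .$$

The expected number of parts on which $g_j\ne0$ is at most $\sum_Q(1/M+2tq_Q)\le Ct$. These constants do not depend on $t_0$ or $M$. Choose $t=C/\eta^2$ and $t_0=Ct$ sufficiently large. By Markov's inequality and (3.3), some $g\in\mathcal G^r$ satisfies $\|\Psi_{gu}-\Psi_u\|_l\le\eta/4$.

*Step 3: enumeration.* For each union of at most $t_0$ parts, take a lattice net of the vectors of $M\mathbb B_j$ supported there, with mesh $c\eta/M^r$ in the norm of $\mathbb B_j$. Let $\mathcal H_j$ be the union of these nets. Replacing each $g_ju_j$ by a nearest net point changes the functional by at most $\eta/4$. Moreover,

$$|\mathcal H_j|\le M^{C(1+K/M)}\le n^C\exp(CK/d^c).$$

Applying Steps 2 and 3 to each member of the net from Step 1 proves the lemma. □

## 4 The algorithm and its global guarantee

In this section, fix $\theta\ge1$, a finite set $\Lambda\subset[0,\infty)$ and a cost function $\kappa:\Lambda\to\mathbb R$. "Admissible" means a $\theta$-admissible element of $\Lambda^K$, and $\kappa(v)=\sum_i\kappa(v_i)$. We work on the intersection of the events in (2.1), Lemma 2.5 and Theorem 3.2. The last is used only for boundedly many $r$, so the intersection has high probability. It depends only on $A$.

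### 4.1 Additive approximation near a base point

Say that $x$ *covers $v$ at level $F>0$* if

$$\sum_{i=1}^K\big\lceil K(1-s_i)\|x_i\|^2/F\big\rceil\le2K.\tag{4.1}$$

This holds when $\|x\|_v^2\le F$, and it implies $\|x\|_v^2\le2F$.

Let $\|A\hat x-b\|^2\le F$, and let $\mathcal L$ be a list of at most $L_0$ points. Call $v$ *eligible* if it is admissible, is covered by $\hat x$ at level $F$, and is covered by no point of $\mathcal L$ at level $F/2$.

**Lemma 4.1** *Fix $\eta_0\in(0,1)$. There is a procedure $\mathrm{Search}(\hat x,F,\mathcal L)$ that uses $|\Lambda|n^C\exp(CK/d^c)$ operations and returns a set of eligible vectors. For every eligible $v$, this set contains a vector $v'$ with*

$$\kappa(v')\le\kappa(v),\qquad\theta G(v')\le\theta G(v)+\eta_0F .$$

*Proof* Call a family of functions $u^v$ on $\Omega$ *local* if $u^v(0)$ is independent of $v$ and $u^v(i)$ depends only on $i$ and $v_i$ for $i\ge1$. A *statistic* is a sum $\sum_iu^v(i)$ of a local family such that $\sum_i|u^v(i)|\le C$ for all eligible $v$. We show that boundedly many statistics nearly determine $\theta G(v)/F$.

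*Step 1: polynomial expansion.* Let the blocks of $e$ be unit vectors in the directions of $b-A\hat x,\hat x_1,\dots,\hat x_K$, with arbitrary directions for zero blocks. In (2.3) we then have $\xi=\sqrt F\,\omega^ve$, where $\omega^v$ is local and $\|\omega^v\|_2^2\le3$ for eligible $v$.

By Lemma 2.3, for a suitable constant $C_3$ the series

$$\mathcal M^{-1}=\sum_{j\ge0}(I-\mathcal M^\top\mathcal M/C_3)^j\,\mathcal M^\top/C_3$$

converges geometrically, uniformly over admissible $v$. Truncate it after boundedly many terms, so that the error in (2.3) is at most $\eta_0F/4$.

The truncated expression is a linear combination of monomials in $X$ and bounded local functions. Reading (3.1) as a formula for $u_0XW_{r-1}$, we write each monomial as a combination of Wick products of bounded local functions. The coefficients are products of averages $\bar u^v$.

Thus, up to an error $\eta_0/4$, the quantity $\theta G(v)/F$ is a polynomial with bounded degree and coefficients in boundedly many bounded quantities of two kinds:

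(a) statistics, namely $\|\hat x\|_v^2/F$, averages $\bar u^v$, and sums $\sum_i\omega^v(i)^2u^v(i)$;

(b) values $\mathcal T_r(u_0^v,\dots,u_r^v)$ with $1\le r\le C$ and local arguments.

In (b), the two end arguments contain the factor $\omega^v$. After rescaling by constants, we may therefore assume that $u_l^v\in\mathbb B_l$ for every eligible $v$.

*Step 2: replacing forms by statistics.* Apply Lemma 3.4 with a small $\eta$ to each form in (b) and each position $l$. For each resulting $\hat u$, the quantity $\Psi_{\hat u}(u_l^v)$ is a statistic. Indeed, $\|\Psi_{\hat u}\|_l\le C$, and $\mathbb B_l$ is invariant under sign changes of coordinates.

Suppose that eligible vectors $v,v'$ agree within $\eta$ in these statistics and in those of (a). Change the arguments of a form from $u^v$ to $u^{v'}$ one at a time. Each difference equals $\Psi(u_l^v-u_l^{v'})$ for a field $\Psi$, so it has modulus at most $3\eta$. The polynomial in Step 1 has a Lipschitz constant independent of $\eta$. For sufficiently small $\eta$, we conclude that $\theta|G(v)-G(v')|\le\eta_0F$.

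*Step 3: dynamic programming.* Enumerate all choices of the boundedly many tuples $\hat u$. There are at most $n^C\exp(CK/d^c)$ choices.

For each choice, round the summands of every candidate statistic down to multiples of $\eta/K$, and process the groups in order. A state records:

- the partial sums of the rounded statistics;
- the two counts in Definition 2.2;
- the partial sums in (4.1) for $\hat x$ at level $F$ and for the points of $\mathcal L$ at level $F/2$, each capped at $2K+1$.

Discard a state if one of its rounded statistics has modulus greater than $C+1$. At most $K^C$ states remain at each step. For each state, keep a partial assignment of least cost. The final state determines eligibility exactly, and we return the assignments kept in eligible final states.

Consider the choice of tuples supplied by Lemma 3.4. No state visited by an eligible $v$ is discarded. Hence the procedure returns a vector $v'$ with the same final state and no greater cost. Their statistics agree within $\eta$, so Step 2 applies. □

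### 4.2 Relative approximation

Choose a constant $\gamma>0$ with $\sqrt\gamma\le\min\{1/12,\,1/(8C_0R_0)\}$. Use Lemma 4.1 with $\eta_0=\epsilon\gamma/2$. Given $\tau\in(0,1)$, put $j_*=\lceil\log_2(1/\tau)\rceil$ and $F_j=2^{-j}\|b\|^2$.

**Algorithm.** Set $\mathcal L_0=\{0\}$. For $j=0,\dots,j_*$:

1. Set $\mathcal L_{j+1}=\emptyset$.
2. Call $\mathrm{Search}(\hat x,F_j,\mathcal L_{j+1})$ for every $\hat x\in\mathcal L_j$, and record all returned vectors.
3. If a vector $v'$ just returned satisfies $\theta G(v')\le2\gamma F_{j+1}$, append $x(v')$ to $\mathcal L_{j+1}$ for one such $v'$ and go back to step 2.

The output is the set of all recorded vectors.

**Theorem 4.2** *The algorithm uses $|\Lambda|n^C\exp(CK/d^c)\log(2/\tau)$ operations. For every admissible $v$, its output contains a vector $v'$ with*

$$\kappa(v')\le\kappa(v),\qquad G(v')\le(1+\epsilon)G(v)+\tau\|b\|^2.\tag{4.2}$$

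*Proof* We first bound the lists. Write $F'=F_{j+1}$, and suppose that $x'=x(v')$ is appended in step 3. By (2.2) and $\theta\ge1$,

$$\|Ax'-b\|^2+\|x'\|_{v'}^2\le\theta G(v')\le2\gamma F'.$$

In particular, $x'$ is a valid base point at level $F'$. An earlier point $x''\in\mathcal L_{j+1}$ does not cover $v'$ at this level, so $\|x''\|_{v'}^2>F'$. Therefore

$$\|x'-x''\|\ge(1-\sqrt{2\gamma})\sqrt{F'}.$$

Set to zero the groups of $x'$ with $v'_i\le\theta$. This leaves at most $k$ groups and moves $x'$ by at most $2\sqrt{\gamma F'}$. The points so obtained from $\mathcal L_{j+1}$ have residual norms at most $4C_0\sqrt{\gamma F'}$ and pairwise distances at least $\sqrt{F'}/2$. After rescaling, Lemma 2.5 gives $|\mathcal L_{j+1}|\le L_0$. Each level thus needs boundedly many calls, which proves the operation count.

Next we show by induction that every admissible $v$ with $\theta G(v)\le\gamma F_j$ is covered at level $F_j$ by a point of $\mathcal L_j$. For $j=0$, the point $0$ covers every vector. Suppose that $\theta G(v)\le\gamma F_{j+1}$ and that the final list $\mathcal L_{j+1}$ does not cover $v$ at level $F_{j+1}$. By induction, $v$ was eligible in one of the last calls in step 2. That call returned a vector $v'$ with

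$$\theta G(v')\le(1+\epsilon)\gamma F_{j+1}\le2\gamma F_{j+1}.$$

Step 3 would then have appended another point, a contradiction.

Finally, let $v$ be admissible. Take the largest $j\le j_*$ with $\theta G(v)\le\gamma F_j$, or $j=0$ if there is none. In the first round at level $j$ the list $\mathcal L_{j+1}$ is empty, so $v$ is eligible in some call. That call returns $v'$ with $\kappa(v')\le\kappa(v)$ and

$$\theta G(v')\le\theta G(v)+\epsilon\gamma F_{j+1}.$$

If $j<j_*$, the last term is at most $\epsilon\theta G(v)$. If $j=j_*$, it is at most $\tau\|b\|^2$. Dividing by $\theta\ge1$ gives (4.2). □

We can now prove the main result.

**Theorem 4.3** (Global approximation) *Fix $\delta>0$ with $\delta\ne1$, and $\epsilon\in(0,1)$. There are constants $C,c>0$ and deterministic algorithms such that the following holds for $K,d\ge C$. Let $m=\lceil\delta n\rceil$, and let $A$ have independent $N(0,1/m)$ entries. With probability at least $1-e^{-cK\sqrt d}$, both statements below hold simultaneously for all $b\ne0$.*

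*(i) For every penalty satisfying Assumption (A2), a point $\hat x$ with $f(\hat x)\le(1+\epsilon)f^*$ is computed in*

$$n^C\exp(CK/d^c)\log^3\big(2f(0)/f^*\big)$$

*operations.*

*(ii) For every $k_0\le\min\{K,(1-\epsilon)m/d\}$ and $\tau\in(0,1)$, a point $\hat x$ with at most $k_0$ nonzero groups and*

$$\|A\hat x-b\|^2\le(1+\epsilon)\min_{|\operatorname{supp}x|\le k_0}\|Ax-b\|^2+\tau\|b\|^2$$

*is computed in $n^C\exp(CK/d^c)\log(2/\tau)$ operations.*

*Proof* (i) Concavity makes $\varphi$ subadditive, so $\sum_i\varphi(\|x_i\|)\ge\varphi(\|x\|)$. Distinguishing whether $\|Ax\|\le\|b\|/2$, we find

$$f^*\ge\min\big\{\|b\|^2/8,\ \varphi(\|b\|/(2C_0))\big\}>0.\tag{4.3}$$

Run the algorithm with $\Lambda=\Lambda_\tau$ and $\kappa=\psi$, for each $\theta\in\Lambda_\tau\cap[1,\infty)$. Among the points $x(v')$ arising from all outputs, let $\hat x$ have the least objective value. Lemmas 2.1 and 2.4 and Theorem 4.2 give

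$$f(\hat x)\le(1+5\epsilon)f^*+C_4\tau\|b\|^2 .$$

Since $|\Lambda_\tau|\le C\log(2/\tau)$, this takes $n^C\exp(CK/d^c)\log^3(2/\tau)$ operations.

Repeat with $\tau=2^{-1},2^{-2},2^{-4},\dots$ until $C_4\tau\|b\|^2\le\epsilon f(\hat x)$. At termination, $\log(2/\tau)\le C\log(2f(0)/f^*)$ and

$$f(\hat x)\le\frac{1+5\epsilon}{1-\epsilon}f^*\le(1+7\epsilon)f^*.$$

Replacing $\epsilon$ by $\epsilon/7$ proves (i).

(ii) Take $\theta=1$ and $\Lambda=\{0,z\}$ with $z=4C_0^2/\tau$, and set $\kappa(0)=0$, $\kappa(z)=1$. Let $x^*$ solve (1.2). Then $\|Ax^*\|\le\|b\|$, so $\|x^*\|\le C_0\|b\|$ by (2.1). The vector $v$ equal to $z$ on $\operatorname{supp}x^*$ and to $0$ elsewhere is admissible, and

$$G(v)\le\|Ax^*-b\|^2+\tau\|b\|^2/4.$$

Apply Theorem 4.2 with tolerance $\tau/2$. Among the outputs of cost at most $k_0$, choose $v'$ with the least $G(v')$. The point $x(v')$ has at most $k_0$ nonzero groups and squared residual at most $G(v')$, which proves (ii). □

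**Remark 4.4** *For MCP, SCAD and the $\ell_0$ penalty with rational parameters and rational $b$, (4.3) bounds the logarithm in (i) by a polynomial in the input length. Hence the operation count is polynomial when $K\le d^c$.*

The next example shows that second-order conditions give no comparable guarantee on the same designs.

**Example 4.1.** Let $\delta<1$, and let $\varphi$ be MCP, which equals $\alpha\lambda^2/2$ on $[\alpha\lambda,\infty)$. Take $b=Ax^\circ$, where $x^\circ$ has one nonzero group. Then $f^*\le\alpha\lambda^2/2$.

Almost surely, $\ker A$ contains a vector $h$ with no zero group. For large $t$, all groups of $x^\circ+th$ have norm greater than $\alpha\lambda$. The residual vanishes at this point and the penalty is locally constant. The point is therefore a local minimizer, and hence a second-order d-stationary point in the sense of [17]. Its value is $K\alpha\lambda^2/2\ge Kf^*$.

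## 5 Concluding remarks

For Gaussian designs with a fixed aspect ratio different from one and large groups of equal size, the global minimum of group sparse least squares can be approximated to any fixed relative accuracy. The guarantee is uniform over responses and concave penalties. A monotone descent method started from the computed point keeps it, so the algorithm can be followed by a local method that seeks stationary points.

The scheme is polynomial only when the group size is at least roughly a power of the number of groups, with an exponent depending on the accuracy. For bounded group size, our bound remains exponential in $K$, and we have not proved that this is necessary. The proof also does not cover square designs, unequal group sizes or losses other than least squares.
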